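# Tucker Decomposition Network: The Limit of Rank Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Pan and Ng used a matricization to show that a shallow network needs at least $J^{\lfloor N/2\rfloor}$ nodes to realize a generic Tucker network of order $N$ and rank $J$. We determine how far this bound can be improved when the matricization is replaced by an arbitrary linear map from tensors to matrices. For even $N$ it cannot be improved at all. For arbitrary Tucker ranks, the gain is always less than a factor of two. We bound it by a closed formula, which is attained asymptotically as the ranks grow, uniformly in $N$. Earlier barriers for general order left room for a gain exponential in $N$, and a sharp one was known for order three. For networks with shared filters, the same proof shows that the middle catalecticant is an optimal rank method in every even degree.

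## 1 Introduction

Tensor decompositions give one of the few settings in which the expressive power of neural networks can be compared rigorously. The width of a shallow network with product pooling is the CP rank of its coefficient tensor, so every comparison with shallow networks needs a lower bound on CP rank. Cohen et al. [1] proved such a bound for hierarchical Tucker (HT) networks, Khrulkov et al. [2] for recurrent networks, and Liu, Pan and Ng [3] for Tucker networks. All three arguments reshape the tensor into a matrix. For a Tucker network of order $N$ and rank $J$, this gives $J^{\lfloor N/2\rfloor}$.

Counting parameters shows that the true width is almost always at least $J^N/(N(J-1)+1)$. However, the count certifies nothing about a given network, while a matrix rank does. One may therefore look for better linear maps from tensors to matrices. These are called *rank methods*, and they include the equations of Strassen [4] and the Koszul flattenings of Landsberg and Ottaviani [5].

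Several limits on rank methods are known. Efremenko et al. [6] proved that none gives more than $2^NJ^{\lfloor N/2\rfloor}$. Garg et al. [7] refined this bound, and Gałązka [8] and Buczyński [9] explained it through cactus rank. The refined bound is $6J-4$ for $N=3$, but it still exceeds $J^{\lfloor N/2\rfloor}$ by a factor exponential in $N$. For order three, Kothari et al. [10] found the limit of maps of Koszul type. Recently, Lovitz [11] proved that no rank method gives a bound beyond $2J-1$ for $J\times J\times J$ tensors, and that this is attained for odd $J$. We know of no such result for higher order, which is the case relevant to networks.

The main contribution of this paper is to remove the exponential factor for every order and every list of Tucker ranks. The factor $2^N$ becomes exactly $1$ for even $N$, and less than $2$ in all cases. Our formula contains the upper bound of [11] as a special case, for which we claim no novelty.

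The proof starts from the idea in [6] of factoring a symbolic matrix and truncating power series. It also uses the subspace covers of Fortin and Reutenauer [12] and the Harder–Narasimhan filtration of a space of matrices (see [13]). Two further steps avoid the loss in [6]. We eliminate one mode at a time, with a different truncation for each block of the filtration. We also average the expansions at several base points, by a convexity argument related to that of Hamada and Hirai [14].

Section 2 fixes notation. Section 3 states the results and relates them to HT networks and shared filters. Section 4 compares the bounds numerically, and Section 5 concludes. The proofs are in the appendix.

## 2 Tensor Decomposition

We write $[N]=\{1,\dots,N\}$ and use $\circ$ for the outer product. For dimensions $J_1,\dots,J_N\ge2$ and $\mathbf p\subseteq[N]$, put $J_{\mathbf p}=\prod_{i\in\mathbf p}J_i$, with $J_\emptyset=1$. The smallest and largest dimensions are $J_{\min}$ and $J_{\max}$. Networks are real, but the theorems hold over every infinite field $\mathbb F$.

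**CP decomposition.** The CP rank of $\mathcal A$ is the least $Z$ such that
$$\mathcal A=\sum_{z=1}^Z\lambda_z\,\mathbf a^{z,1}\circ\cdots\circ\mathbf a^{z,N}.$$
It is the least width of a shallow network with coefficient tensor $\mathcal A$.

**Tucker decomposition.** A Tucker network of ranks $(J_1,\dots,J_N)$ has coefficient tensor
$$\mathcal A=\mathcal G\times_1\mathbf U^{(1)}\cdots\times_N\mathbf U^{(N)},\qquad \mathcal G\in\mathbb F^{J_1\times\cdots\times J_N},\quad \mathbf U^{(i)}\in\mathbb F^{M\times J_i},\quad M\ge J_{\max}.$$
Theorem 1 of [3] bounds its CP rank from below by the largest rank of a matricization of $\mathcal G$. For almost all parameters this bound equals
$$r=\max_{\mathbf p\sqcup\mathbf q=[N]}\min\{J_{\mathbf p},J_{\mathbf q}\}.$$
If $Y$ classes share the nodes of the shallow network, we stack their cores along one more mode of dimension $Y$.

### 2.1 Rank Methods

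A rank method is a nonzero linear map $\Phi$ from tensors to matrices of any size. Let $\rho(\Phi)$ be the largest rank that it takes on a rank-one tensor. Subadditivity of matrix rank gives
$$\operatorname{rank}_{CP}(\mathcal A)\ge\frac{\operatorname{rank}\Phi(\mathcal A)}{\rho(\Phi)}.$$
Matricizations have $\rho=1$. The best bound available from all rank methods is
$$\Pi(J_1,\dots,J_N)=\sup_{\Phi}\ \max_{\mathcal G\in\mathbb F^{J_1\times\cdots\times J_N}}\frac{\operatorname{rank}\Phi(\mathcal G)}{\rho(\Phi)}.$$
For each $\Phi$, almost every core attains the inner maximum.

Applying a method to $\mathcal A$ in place of $\mathcal G$ gains nothing, because the map $\mathcal G\mapsto\mathcal A$ is linear and sends rank-one tensors to tensors of rank at most one. Conversely, if the factor matrices have full column rank, their left inverses carry any method on $\mathcal G$ to one on $\mathcal A$. Thus $\Pi$ is the limit of rank methods for Tucker networks, whatever the value of $M$.

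## 3 Tucker Network

Our main result bounds $\Pi$ by a maximum over the ways of setting one mode aside and splitting the others in two.

**Theorem 1.** *Let $N\ge2$, and define*
$$B=\max_{i\in[N]}\ \max_{\mathbf p\sqcup\mathbf q=[N]\setminus\{i\}}\ \min\Big\{J_iJ_{\mathbf p},\ J_iJ_{\mathbf q},\ \frac{J_i}{J_i+1}(J_{\mathbf p}+J_{\mathbf q})\Big\}.$$
*Then*
$$r\le\Pi\le B\le\min\Big\{\sqrt{J_1\cdots J_N},\ \frac{2J_{\max}}{J_{\max}+1}\,r\Big\}.$$
*In particular, if all $J_i$ equal $J$, then*
$$\Pi=J^{N/2}\quad(N\text{ even}),\qquad \Pi\le B=\frac{2J}{J+1}J^{(N-1)/2}\quad(N\text{ odd}).$$

So the bound of [3] is optimal among rank methods whenever the modes split into two groups of equal product. For $N=3$ and equal ranks, $B=2J^2/(J+1)$ rounds up to the value $2J-1$ of [11].

The next theorem shows that $B$ is essentially the right value in the other cases too. Its examples are Koszul flattenings, and closely related rank computations appear in [5, 10, 15].

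**Theorem 2.** *Let $\mathbf p\sqcup\mathbf q=[N]\setminus\{i\}$. If positive integers $s,t,k$ satisfy $s+t-1\le J_i$, $ks\le J_{\mathbf p}$ and $kt\le J_{\mathbf q}$, then $\Pi\ge k(s+t-1)$. Consequently, for all $N\ge2$ and all ranks,*
$$\Big(1-\frac4{\sqrt{J_{\min}}}\Big)B\le\Pi\le B.$$
*If all $J_i$ equal $J$, and both $J$ and $N$ are odd, then $B-J<\Pi\le B$.*

We remark that $r$ in Theorem 1 cannot be replaced by the largest matricization rank of a special core. The construction with $s=t=k=2$ gives a $3\times4\times4$ core whose matricizations have rank at most $4$, while a rank method certifies $6$. Both kinds of bound multiply under outer products [16], so their ratio is unbounded.

### 3.1 Connection with HT Network

Let $N=2^L$, and consider HT networks as defined in [1, 3], with all ranks equal to $J\le M$. By Theorem 3 of [3], they are Tucker networks of rank at most $J$. Their first layer has $J$ rank-one terms for each of the $N/2$ pairs of modes, so their CP rank is at most $J^{N/2}$. By [1], a matricization has this rank for almost all parameters.

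A generic Tucker network needs at least $J^N/(N(J-1)+1)$ shallow nodes, which is exponentially more. Theorem 1 shows that no rank method detects any of this difference. The largest bound that can be certified for a Tucker network, with its $J^N$ core weights, is already reached by an HT network with $O(NJM)$ weights.

### 3.2 Shared Filters

Now divide the positions into groups of sizes $d_1,\dots,d_g$, and let each node use one filter per group. The rank-one terms become
$$\mathbf x_1^{\circ d_1}\circ\cdots\circ\mathbf x_g^{\circ d_g},\qquad \mathbf x_i\in\mathbb F^{J_i}.$$
Define $\Pi_{\rm sh}$ as we defined $\Pi$, with cores in the span of these terms and with $\rho$ taken over these terms only. The case $g=1$ concerns Waring rank.

Put $h_i(k)=\binom{J_i+k-1}{k}$. The matricizations are now the catalecticants, and on a generic core the best of them gives
$$r_{\rm sh}=\max_{0\le k_i\le d_i}\min\Big\{\prod_i h_i(k_i),\ \prod_i h_i(d_i-k_i)\Big\}.$$

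**Theorem 3.** *We have $r_{\rm sh}\le\Pi_{\rm sh}<2r_{\rm sh}$. If every $d_i$ is even, then*
$$\Pi_{\rm sh}=r_{\rm sh}=\prod_i h_i(d_i/2).$$
*For one group of dimension $J$ and size $2k+1$,*
$$\Pi_{\rm sh}\le\frac{2(J+k)}{J+2k+1}\binom{J+k-1}{k}.$$

For forms of degree $2k$, the earlier barrier was $h_1(k)+h_1(k-1)$ [7, 9, 17]. This approaches twice the exact value $h_1(k)$ as the degree grows.

## 4 Numerical Comparison

Table 1 evaluates the bounds. Its first two rows have four patches and rank $7$, the largest setting in the experiments of [3], with one class and with ten classes. The last column is the parameter count $\lceil J_1\cdots J_N/(1+\sum_i(J_i-1))\rceil$, a lower bound on the generic CP rank.

| Core | $r$, from [3] | Attained by a rank method | New barrier $B$ | Barrier of [6] | Parameter count |
|---|---|---|---|---|---|
| $N=4,\ J=7$ | 49 | 49 | 49 | 784 | 97 |
| $7\times7\times7\times7\times10$ | 70 | 98 | 104.125 | 3200 | 707 |
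| $N=5,\ J=3$ | 9 | 12 | 13.5 | 288 | 23 |
| $N=9,\ J=5$ | 625 | 1040 | $1041\frac23$ | 320000 | 52788 |
| $N=20,\ J=2$ | 1024 | 1024 | 1024 | $2^{30}$ | 49933 |

*Table 1. The three middle rows use Theorem 2 with $(s,t,k)=(3,5,14)$, $(2,2,4)$ and $(3,3,208)$. The barrier of [6] is evaluated at $J_{\max}$.*

## 5 Conclusion

No linear rank method can double the matricization bound for generic Tucker networks, and none can improve it when the modes split evenly. For large ranks, Koszul flattenings achieve asymptotically all of the possible gain. We have not found the exact value of $\Pi$ in every format, for example for $J=2$ and large odd $N$. Nonlinear methods such as those of [18] lie outside our results.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We first prove five lemmas. They allow arbitrary degrees, so they also serve for Theorem 3.

Identify $m\times n$ matrices with $\mathbb F^m\otimes\mathbb F^n$. A *cover* of a matrix space $\mathcal L$ is a pair of subspaces $(V,W)$ with
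$$\mathcal L\subseteq V\otimes\mathbb F^n+\mathbb F^m\otimes W.$$
Equivalently, every matrix in $\mathcal L$ maps $W^\perp$ into $V$. For $\alpha,\beta>0$, let
$$\operatorname{cov}_{\alpha,\beta}(\mathcal L)=\min_{\text{covers }(V,W)}\ (\alpha\dim V+\beta\dim W).$$
This is nondecreasing in $\alpha$ and $\beta$, and homogeneous of degree one in $(\alpha,\beta)$. Every matrix in $\mathcal L$ has rank at most $\operatorname{cov}_{1,1}(\mathcal L)$.

The first lemma is a form of the Harder–Narasimhan filtration. A block may have no rows or no columns, but not both.

**Lemma 1.** *Over any field, a matrix space $\mathcal L$ can be made block upper triangular by changes of the row and column bases, with diagonal blocks of sizes $u_j\times v_j$, so that:*

1. *the ratios $v_j/u_j\in[0,\infty]$ are nonincreasing in $j$;*
2. *if $u_j,v_j>0$, the space $\mathcal L_j$ of $j$-th diagonal blocks has $\operatorname{cov}_{1/u_j,\,1/v_j}(\mathcal L_j)\ge1$.*

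*Proof.* Call a pair of subspaces $(K,V)$ invariant if $\mathcal LK\subseteq V$. Among the nonzero invariant pairs, choose one with the largest slope $\dim K/(\dim K+\dim V)$. It defines the first block, with $v_1=\dim K$ and $u_1=\dim V$. Repeat on the quotient spaces.

An invariant pair of the quotient cannot have a larger slope than $(K,V)$, since its preimage would then have a larger slope too. This gives the first property.

If $(V',W')$ covers $\mathcal L_j$, then $(W'^\perp,V')$ is an invariant pair inside block $j$. Maximality of the slope gives $u_j(v_j-\dim W')\le v_j\dim V'$. Dividing by $u_jv_j$ gives the second property. ∎

A *weighting* consists of two decreasing chains of subspaces $V_k\subseteq\mathbb F^m$ and $W_k\subseteq\mathbb F^n$, indexed by $k\in\mathbb Z$. They are the whole spaces for $k\le0$ and are zero for large $k$. The *cost* of the weighting is
$$\sum_{k\ge1}(\alpha\dim V_k+\beta\dim W_k).$$
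A matrix has *level at least $\ell$* if it lies in $\sum_{k+k'\ge\ell}V_k\otimes W_{k'}$.

**Lemma 2.** *Suppose that finitely many weightings are given, and let $\ell$ be a positive integer. If $\mathcal L$ is spanned by matrices whose levels in these weightings add up to at least $\ell$, then $\ell\cdot\operatorname{cov}_{\alpha,\beta}(\mathcal L)$ is at most the sum of the costs.*

*Proof.* Choose bases adapted to the chains of one weighting. Give each basis vector, as its weight, the largest index of a subspace containing it. The cost is $\alpha$ times the total row weight plus $\beta$ times the total column weight. A matrix has level at least $\ell'$ exactly when the row and column weights of each nonzero entry add up to at least $\ell'$. These descriptions hold in any adapted bases.

Any two chains in a vector space have a common adapted basis. Given two weightings, choose such bases for the rows and for the columns, and add the weights. In the resulting weighting the costs add, and so do lower bounds on levels. By repeating this step, we reduce to one weighting in which all of $\mathcal L$ has level at least $\ell$.

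For each $k\in[\ell]$, the pair $(V_k,W_{\ell+1-k})$ is then a cover. Indeed, an entry with row weight at most $k-1$ and column weight at most $\ell-k$ must vanish. Summing over these $\ell$ covers proves the claim. ∎

Fix $J\ge2$ and $d\ge1$. Put $h(k)=\binom{J+k-1}{k}$, with $h(k)=0$ for $k<0$. This is the number of monomials of degree at most $k$ in $J-1$ variables. For $k\ge0$,
$$k\,h(k)=(J+k-1)\,h(k-1)=J\sum_{\kappa<k}h(\kappa).\tag{1}$$
For $0\le\mu\le d+1$, set $\nu=d+1-\mu$ and define the linear form
$$\lambda_\mu(\xi,\eta)=\frac{\mu\,h(\mu)\,\xi+\nu\,h(\nu)\,\eta}{J+d}.$$

**Lemma 3.** *Let $\mathbf H^\sigma(\mathbf x)$ be finitely many $m\times n$ matrices whose entries are forms of degree $d$ in $\mathbf x=(x_1,\dots,x_J)$. Let $\mathcal L$ be the span of all their coefficient matrices. Suppose that $\mathbf H^\sigma=\mathbf P\mathbf T^\sigma\mathbf Q$ over $\mathbb F(\mathbf x)$, where every $\mathbf T^\sigma$ is block upper triangular with diagonal blocks of sizes $u_j\times v_j$. Then, for any integers $d+1\ge\mu_1\ge\mu_2\ge\cdots\ge0$,*
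$$\operatorname{cov}_{\alpha,\beta}(\mathcal L)\le\sum_j\lambda_{\mu_j}(\alpha u_j,\beta v_j).$$

*Proof.* Since $\mathbb F$ is infinite, $\mathbb F^J$ has a basis consisting of points at which no denominator in $\mathbf P$, $\mathbf Q$ or the $\mathbf T^\sigma$ vanishes. An invertible linear change of variables preserves $\mathcal L$, so we may assume that this is the standard basis. Put $\nu_j=d+1-\mu_j$. Then
$$\mu_j+\nu_l\ge d+1\qquad\text{whenever }j\le l.\tag{2}$$

Fix $c\in[J]$. Set $x_c=1$, and expand all matrices as formal power series in the other $J-1$ variables. We define a weighting as follows, for $k\ge1$.

- $V_k$ is spanned by the coefficients of order at most $\mu_j-k$ of the $u_j$ columns of $\mathbf P$ in block $j$, over all $j$.
- $W_k$ is spanned by the coefficients of order at most $\nu_l-k$ of the $v_l$ rows of $\mathbf Q$ in block $l$, over all $l$.

Thus $\dim V_k\le\sum_ju_jh(\mu_j-k)$ and $\dim W_k\le\sum_jv_jh(\nu_j-k)$. By (1), the cost is at most
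$$\frac1J\sum_j\big(\alpha u_j\mu_jh(\mu_j)+\beta v_j\nu_jh(\nu_j)\big).\tag{3}$$

Let $\mathbf H^\sigma_\gamma$ be the coefficient of $\mathbf x^\gamma$ in $\mathbf H^\sigma$, where $|\gamma|=d$. By homogeneity, it is a coefficient of order $d-\gamma_c$ in our expansion. Multiplying out $\mathbf P\mathbf T^\sigma\mathbf Q$ expresses it as a linear combination of matrices $\mathbf y\mathbf z^T$. Here $\mathbf y$ is a coefficient of order $\kappa$ of a column of $\mathbf P$ in block $j$, and $\mathbf z^T$ is a coefficient of order $\kappa'$ of a row of $\mathbf Q$ in block $l$, where
$$j\le l,\qquad \kappa+\kappa'\le d-\gamma_c.$$
We have $\mathbf y\in V_{\mu_j-\kappa}$ and $\mathbf z\in W_{\nu_l-\kappa'}$, also when an index is nonpositive. By (2), $\mathbf H^\sigma_\gamma$ has level at least $1+\gamma_c$.

Now let $c$ range over $[J]$. The levels of each $\mathbf H^\sigma_\gamma$ in these $J$ weightings add up to at least $\sum_c(1+\gamma_c)=J+d$. Each weighting has cost at most (3), so Lemma 2 gives the result. ∎

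Let $\Gamma(J,d)$ be the polygonal path with consecutive vertices
$$z_k=\Big(\frac1{h(k)},\frac1{h(d-k)}\Big),\qquad k=0,\dots,d.$$
By (1),
$$\lambda_k(z_k)=\lambda_{k+1}(z_k)=1.\tag{4}$$
Hence $\lambda_\mu=1$ on the segment $[z_{\mu-1},z_\mu]$, for $1\le\mu\le d$. Given pairs $(J_i,d_i)$ for $i\in[g]$, define
$$F_g(\alpha,\beta)=\max_{(\xi_i,\eta_i)\in\Gamma(J_i,d_i)}\ \min\Big\{\frac{\alpha}{\xi_1\cdots\xi_g},\ \frac{\beta}{\eta_1\cdots\eta_g}\Big\}.$$

**Lemma 4.** *Let $\mathbf H(\mathbf x_1,\dots,\mathbf x_g)$ be a matrix whose entries are homogeneous of degree $d_i$ in each group $\mathbf x_i$ of $J_i$ variables. Let $\rho$ be its rank over the field of rational functions, and let $\mathcal L$ be the span of its coefficient matrices. Then*
$$\operatorname{cov}_{\alpha,\beta}(\mathcal L)\le\rho\,F_g(\alpha,\beta).$$

*Proof.* We use induction on $g$, for all infinite fields and all $\alpha,\beta>0$ at once. If $g=0$, then $\mathbf H$ is a constant matrix. Its column space alone is a cover, and so is its row space. This gives the bound $\rho\min\{\alpha,\beta\}$.

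For $g\ge1$, put $(J,d)=(J_g,d_g)$ and $\mathbb K=\mathbb F(\mathbf x_g)$. Write $\mathbf H=\sum_\sigma\sigma\,\mathbf H^\sigma(\mathbf x_g)$, where $\sigma$ ranges over monomials in the other groups. Lemma 1, applied to the $\mathbb K$-span of the $\mathbf H^\sigma$, gives $\mathbf H^\sigma=\mathbf P\mathbf T^\sigma\mathbf Q$ with $\mathbf P,\mathbf Q$ invertible. It also gives block sizes $u_j\times v_j$ and diagonal spaces $\mathcal L_j$ over $\mathbb K$.

Let $\rho_j$ be the rank of the $j$-th diagonal block of $\sum_\sigma\sigma\,\mathbf T^\sigma$. This matrix is block triangular and has rank $\rho$, so
$$\sum_j\rho_j\le\rho.\tag{5}$$

The ratio of the second coordinate of $z_k$ to the first is $\theta_k=h(k)/h(d-k)$, which increases with $k$. Define
$$\mu_j=\#\Big\{k\in\{0,\dots,d\}:\ \theta_k\le\frac{\beta v_j}{\alpha u_j}\Big\},\qquad w_j=\lambda_{\mu_j}(\alpha u_j,\beta v_j).$$
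The $\mu_j$ are nonincreasing by Lemma 1. Lemma 3 therefore gives $\operatorname{cov}_{\alpha,\beta}(\mathcal L)\le\sum_jw_j$. By (5), it suffices to prove that $w_j\le\rho_jF_g(\alpha,\beta)$.

If $u_j=0$, then $\mu_j=d+1$ and $w_j=0$. If $v_j=0$, then $\mu_j=0$ and again $w_j=0$. Otherwise we claim that some $(\xi,\eta)\in\Gamma(J,d)$ satisfies
$$w_j\xi\le\alpha u_j,\qquad w_j\eta\le\beta v_j.\tag{6}$$
There are three cases.

- If $1\le\mu_j\le d$, the ray through $(\alpha u_j,\beta v_j)$ meets $[z_{\mu_j-1},z_{\mu_j}]$. By (4), the point of intersection gives equality in (6).
- If $\mu_j=d+1$, then $w_j=h(d)\alpha u_j\le\beta v_j$, and we take $z_d$.
- If $\mu_j=0$, then $w_j=h(d)\beta v_j\le\alpha u_j$, and we take $z_0$.

Using Lemma 1, then (6), and then the induction hypothesis over $\mathbb K$, we obtain
$$w_j\le\operatorname{cov}_{w_j/u_j,\,w_j/v_j}(\mathcal L_j)\le\operatorname{cov}_{\alpha/\xi,\,\beta/\eta}(\mathcal L_j)\le\rho_jF_{g-1}\Big(\frac\alpha\xi,\frac\beta\eta\Big)\le\rho_jF_g(\alpha,\beta).\qquad∎$$

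**Lemma 5.** *At a maximizer in the definition of $F_g(1,1)$, at most one of the points $(\xi_i,\eta_i)$ is not a vertex of its path.*

*Proof.* Each segment lies on a line $C\xi+C'\eta=1$ with $C,C'>0$. Parametrize it by $\tau=\log(\eta/\xi)$. Then $\log(1/\xi)=\log(C+C'e^\tau)$ is strictly convex in $\tau$.

Suppose that two points are interior to their segments. Change their parameters by $\varepsilon$ and $-\varepsilon$. This preserves $\prod_i\eta_i/\prod_i\xi_i$. By strict convexity, one sign of a small $\varepsilon$ strictly increases $1/\prod_i\xi_i$, and therefore also $1/\prod_i\eta_i$. This contradicts maximality. ∎

**Proof of Theorem 1.** Given a rank method $\Phi$, put $\mathbf H=\Phi(\mathbf x_1\circ\cdots\circ\mathbf x_N)$. Since $\mathbb F$ is infinite, its rank over the rational functions is $\rho(\Phi)$. Its coefficient matrices span the image of $\Phi$. Lemma 4, with all $d_i=1$, gives
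$$\operatorname{rank}\Phi(\mathcal G)\le\rho(\Phi)\,F_N(1,1)\qquad\text{for every }\mathcal G.$$

The path $\Gamma(J_i,1)$ is the segment from $(1,1/J_i)$ to $(1/J_i,1)$. By Lemma 5, there are a mode $i$, a partition $\mathbf p\sqcup\mathbf q$ of the other modes, and a point $(\xi,\eta)\in\Gamma(J_i,1)$ such that
$$F_N(1,1)=\min\{J_{\mathbf p}/\xi,\ J_{\mathbf q}/\eta\}.$$
Since $\xi,\eta\ge1/J_i$, this is at most $J_iJ_{\mathbf p}$ and at most $J_iJ_{\mathbf q}$. It is also at most $(J_{\mathbf p}+J_{\mathbf q})/(\xi+\eta)$, where $\xi+\eta=(J_i+1)/J_i$. Hence $\Pi\le B$. Matricizations give $r\le\Pi$.

To estimate $B$, take a term attaining it. Write $J=J_i$, $a=J_{\mathbf p}$ and $b=J_{\mathbf q}$, with $a\le b$. Then $J_1\cdots J_N=Jab$ and $r\ge\min\{Ja,b\}$.

If $b\ge Ja$, then $B\le Ja\le\min\{r,\sqrt{Jab}\}$. If $b<Ja$, then $b\le r$, so
$$B\le\frac J{J+1}(a+b)\le\frac{2J}{J+1}\,r.$$
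In this case $1\le b/a<J$, so we also have
$$\frac J{J+1}(a+b)=\sqrt{Jab}\ \frac{\sqrt{b/a}+\sqrt{a/b}}{\sqrt J+1/\sqrt J}\le\sqrt{Jab}.$$

Finally, equal ranks give $r=J^{\lfloor N/2\rfloor}$. For even $N$, the lower and upper bounds coincide. For odd $N$, the choice $|\mathbf p|=|\mathbf q|$ shows that $B=2Jr/(J+1)$. ∎

### A.2 Proof of Theorem 2

Group the modes so that cores lie in $\mathbb F^{J_i}\otimes\mathbb F^{J_{\mathbf p}}\otimes\mathbb F^{J_{\mathbf q}}$. Put $n=s+t-1$, and use only the first $n$ coordinates of mode $i$. Let $\mathbf K(\mathbf x)$ be the matrix of exterior multiplication by $\mathbf x$, from $\Lambda^{t-1}\mathbb F^n$ to $\Lambda^t\mathbb F^n$. Define
$$\Phi(\mathbf x\circ\mathbf y\circ\mathbf z)=\mathbf K(\mathbf x)\otimes\mathbf z\mathbf y^T.$$
Then $\rho(\Phi)=\binom{n-1}{t-1}$.

Choose Vandermonde vectors $\mathbf y_1,\dots,\mathbf y_n\in\mathbb F^s$ and $\mathbf z_1,\dots,\mathbf z_n\in\mathbb F^t$. Any $s$ of the former and any $t$ of the latter are independent. For $\mathcal G=\sum_c\mathbf e_c\circ\mathbf y_c\circ\mathbf z_c$, the matrix $\Phi(\mathcal G)$ acts by
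$$\mathbf e_S\otimes\mathbf w\longmapsto\sum_{c\notin S}\pm(\mathbf y_c^T\mathbf w)\ \mathbf e_{S\cup\{c\}}\otimes\mathbf z_c,\qquad |S|=t-1,\quad \mathbf w\in\mathbb F^s.$$

This map factors through the space with a basis indexed by the pairs $(S,c)$ with $c\notin S$. The first factor is block diagonal over $S$, with $s\times s$ Vandermonde blocks. The second is block diagonal over $S\cup\{c\}$, with $t\times t$ Vandermonde blocks up to column signs. Both factors are invertible, so
$$\operatorname{rank}\Phi(\mathcal G)=t\binom nt=n\,\rho(\Phi).$$
Now add $k$ copies of $\mathcal G$, placed on disjoint coordinates of $\mathbb F^{J_{\mathbf p}}$ and of $\mathbb F^{J_{\mathbf q}}$. The resulting matrix is block diagonal, which proves $\Pi\ge k(s+t-1)$.

For the second claim, take $i,\mathbf p,\mathbf q$ attaining $B$, with $a=J_{\mathbf p}\le b=J_{\mathbf q}$. If $b\ge J_ia$, then $B\le r$ and we are done. Otherwise $b\le r$ and $B\le a+b$. Put $n=\lfloor\sqrt{J_{\min}}\rfloor$.

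If $b>na$, then
$$\Pi\ge b\ge\frac n{n+1}(a+b)\ge\Big(1-\frac1{\sqrt{J_{\min}}}\Big)B.$$
If $b\le na$, take
$$s=\Big\lfloor\frac{(n+1)a}{a+b}\Big\rfloor,\qquad t=n+1-s,\qquad k=\Big\lfloor\frac{a+b}{n+3}\Big\rfloor.$$
Then $s,t\ge1$ and $ks\le a$. Also $t\le\frac{(n+1)b}{a+b}+1\le\frac{(n+3)b}{a+b}$, so $kt\le b$. Hence $\Pi\ge kn$, which is trivially true when $k=0$. Since $a+b\ge J_{\min}$,
$$\Pi\ge\frac n{n+3}(a+b)-n\ge\Big(1-\frac4{\sqrt{J_{\min}}}\Big)(a+b).$$
This gives the second claim, which has content only when the last factor in large brackets is positive.

For equal ranks with $J$ and $N$ odd, take $|\mathbf p|=|\mathbf q|$, $s=t=(J+1)/2$ and $k=\lfloor2r/(J+1)\rfloor$. Then $\Pi\ge kJ>B-J$. ∎

### A.3 Proof of Theorem 3

A catalecticant sends a rank-one term to $\mathbf y\mathbf z^T$, where $\mathbf y$ and $\mathbf z$ list the monomials of multidegrees $(k_i)$ and $(d_i-k_i)$. Choose the $k_i$ attaining $r_{\rm sh}$. At $r_{\rm sh}$ generic points, the vectors $\mathbf y$ are independent, and so are the vectors $\mathbf z$. The sum of the corresponding terms shows that $\Pi_{\rm sh}\ge r_{\rm sh}$.

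Lemma 4, applied to $\mathbf H=\Phi(\mathbf x_1^{\circ d_1}\circ\cdots\circ\mathbf x_g^{\circ d_g})$, gives $\Pi_{\rm sh}\le F_g(1,1)$. The largest value of the objective defining $F_g(1,1)$ at a tuple of vertices is $r_{\rm sh}$. By Lemma 5, a maximizer has at most one point that is not a vertex. Each coordinate of that point is more than half the same coordinate of the nearer endpoint of its segment. Therefore $F_g(1,1)<2r_{\rm sh}$.

Suppose that all $d_i$ are even. The function $\log(\xi\eta)$ is concave on each segment, so $\xi\eta$ attains its minimum over $\Gamma(J_i,d_i)$ at a vertex. By (1), the ratio $h_i(k)/h_i(k-1)$ decreases with $k$. It follows that $h_i(k)h_i(d_i-k)\le h_i(d_i/2)^2$. Bounding a minimum by a geometric mean, we obtain
$$F_g(1,1)\le\max\prod_i(\xi_i\eta_i)^{-1/2}\le\prod_ih_i(d_i/2)\le r_{\rm sh}.$$

Finally, let $g=1$ and $d=2k+1$. Along $\Gamma(J,d)$ the first coordinate decreases and the second increases. The maximizer is therefore the point with $\xi=\eta$, which lies on $[z_k,z_{k+1}]$. By (4) and (1),
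$$F_1(1,1)=\frac1\xi=\frac{2(k+1)h(k+1)}{J+d}=\frac{2(J+k)}{J+2k+1}\,h(k).\qquad∎$$
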